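# Instability and Ill-Posedness of the Natural Primal-Dual Hybrid Gradient Method for Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural primal-dual hybrid gradient (NPDG) method of Liu, Osher and Li computes an optimal transport map by training it against a Kantorovich potential. Its canonical preconditioner is an $H^1$ Gram matrix evaluated at generated samples. Using target samples instead gives the same matrix at the solution and the same linearized iteration. We show that this choice nevertheless decides stability. We work in function space, with arbitrary smooth positive densities on the torus. With generated samples, in every dimension and for all step sizes, generic smooth initial data lead to a non-injective map after finitely many steps. Data arbitrarily close to the solution in $C^\infty$ lead to arbitrarily large $L^2$ errors. Vanishing step sizes do not help: the time-continuous flow is ill-posed at generic data in dimension $d\ge3$, and at data arbitrarily close to the solution when $d=2$. With target samples, the time-discrete method converges locally at a linear rate under an explicit step size condition. Giving the generated samples any positive weight destroys this stability.

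**Keywords:** Optimal transport; Monge–Ampère equation; Primal-Dual Hybrid Gradient algorithm; Natural gradient; Loss of derivatives; Ill-posedness.

## 1. Introduction

Adversarial training began in generative modeling and is now a common tool in scientific computing. Optimal transport (OT) is a prominent example. The optimal map between densities $\rho_0$ and $\rho_1$ is the primal component of a saddle point $(T_*,\varphi_*)$ of

$$\mathscr E(T,\varphi)=\int\Big(\tfrac12|T(x)-x|^2+\varphi(T(x))\Big)\rho_0\,dx-\int\varphi\,\rho_1\,dy. \tag{1}$$

It can be approximated in high dimensions by training a network $T_\theta$ against a network $\varphi_\eta$ (Fan et al., 2023; Korotin et al., 2023).

Liu, Osher and Li (2024) introduced the NPDG method to stabilize such training. It alternates natural gradient ascent, extrapolation and natural gradient descent. For (1), they precondition the map in $L^2(\rho_0)$. An expansion at the saddle point leads them to the following canonical preconditioner for the potential:

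$$M_d=\int(\partial_\eta\nabla\varphi_\eta)^\top(\partial_\eta\nabla\varphi_\eta)\,\pi\,dy,\qquad \pi=T_{\theta\sharp}\rho_0. \tag{2}$$

The method performs well in their experiments. Their convergence theory concerns linear equations and does not cover (1).

In this paper we ask: *does it matter at which samples the matrix (2) is evaluated?* Each iteration draws both generated samples, with law $\rho=T_\sharp\rho_0$, and target samples, with law $\rho_1$. So all the weights

$$\pi=\vartheta\rho+(1-\vartheta)\rho_1,\qquad 0\le\vartheta\le1, \tag{3}$$

are available. They coincide at the solution, and no linear stability analysis there can tell them apart.

A simple example shows that they still differ. Take uniform densities on the circle, and let $\chi$ be the natural gradient of $\mathscr E$ in $\varphi$. The update of $T$ contains the term $\chi'\circ T$, which equals

$$(T-x-c)\,T'\quad\text{if }\vartheta=1,\qquad\qquad T-x-c\quad\text{if }\vartheta=0,$$

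for suitable constants $c$. The first expression differentiates $T$, with a coefficient that vanishes at the solution. We prove that this derivative has the following consequences.

- **On the canonical preconditioner.**
  - For every $\vartheta>0$ and all step sizes, the initial data whose iterates remain diffeomorphisms form a nowhere dense set. For $\vartheta=1$, the $L^2$ error is unbounded over every $C^\infty$ neighborhood of the solution (Theorem 2). The same holds for Fourier models of large degree (Corollary 3).
  - For $\vartheta=1$ and $d\ge2$, the time-continuous flow has no Lipschitz solution map near the solution, however short the time and however many derivatives one is prepared to lose (Theorem 5).
- **On the target-weighted preconditioner.** For $\vartheta=0$, the iteration converges locally at a linear rate if
$$\tau_u\big(2h_++(1+2\omega)\tau_\varphi\big)<4 \tag{4}$$
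(Theorem 6). Here $\tau_u,\tau_\varphi$ are the step sizes, $\omega$ is the extrapolation coefficient, and $h_+$ is the Lipschitz constant of $T_*^{-1}$.

### 1.1 Related references

For the saddle problem (1), Fan et al. (2023) and Selitskiy and Millard (2026) bound the error of a map by optimality gaps or marginal errors. Such bounds do not say whether training reduces these quantities.

Sobolev ascent on the Kantorovich dual goes back to Jacobs and Léger (2020). Kim et al. (2025) obtain sublinear rates under a boundedness assumption on the gradients. Ganedi and Kouhkouh (2026) note that the $H^1$ gradient may fail to exist for rough potentials, and prove global convergence of a mollified dynamics. These methods use a fixed metric and compute an exact $c$-transform at each step. Among flows of the map itself, Nguyen and Nguyen (2019) prove nonlinear stability of optimal maps for the Angenent–Haker–Tannenbaum model, which enforces the marginal constraint exactly.

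Weighted Sobolev norms also appear in generative modeling. Sobolev GAN (Mroueh et al., 2018) uses the weight $\vartheta=\frac12$. Sobolev descent (Mroueh et al., 2019) uses $\vartheta=1$ and moves particles along $-\nabla\chi$ without accumulating a potential. Its unregularized density equation is simply $\partial_t\rho=\rho_1-\rho$. Mescheder et al. (2018) show that gradient penalties on the data and on the generator distribution both give local convergence in finite dimensions, and Khrulkov et al. (2021) study linearized GAN dynamics in function space. For descent-ascent flows with diffusion, local stability is proved by Wang and Chizat (2026) and Seo et al. (2026). In our setting, by contrast, a linearly stable saddle point is nonlinearly unstable.

Our analysis of the flow uses oscillating solutions of an adjoint equation, a method due to Lax (1957) and, for multiple characteristics, to Ivrii and Petkov (1974). The growth rate we find is the square root of the frequency, as for the Prandtl equation (Gérard-Varet and Dormy, 2010). The notion of ill-posedness follows Métivier (2005), Guo and Nguyen (2011) and Lerner et al. (2018). The large errors in Theorem 2 come from laminates, a standard device in homogenization. The convergence proof combines decay of a weak norm with controlled growth of a strong norm, as in Guo and Tice (2013). We are not aware of an earlier stability or instability theorem for (1) with the preconditioner (2).

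Section 2 derives the iteration. Section 3 states the negative results, and Section 4 treats the modified algorithm. All proofs are in the Appendix.

## 2. Derivation of the NPDG iteration in function space

### 2.1 The saddle point problem

Let $\rho_0,\rho_1$ be smooth, strictly positive probability densities on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge1$. A *state* is a pair $z=(T,\varphi)$, where $T:\mathbb R^d\to\mathbb R^d$, both $T-\mathrm{id}$ and $\varphi$ are smooth and periodic, and $\int\varphi=0$. States carry the $C^\infty$ topology. Differences of maps are measured in $\mathbb R^d$, and integrals are taken over one period.

We call $T$ *regular* if $\det DT>0$ everywhere. A regular map is a diffeomorphism, and we write

$$S=T^{-1},\qquad \rho=T_\sharp\rho_0=(\rho_0\circ S)\det DS.$$

By Cordero-Erausquin (1999), there is a state $z_*=(T_*,\varphi_*)$ with $T_*$ regular and

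$$T_{*\sharp}\rho_0=\rho_1,\qquad T_*^{-1}=\mathrm{id}+\nabla\varphi_*,\qquad H:=I+\nabla^2\varphi_*\ \text{ positive definite}.$$

The map $T_*$ is optimal, and $z_*$ is a saddle point of (1). The constant $h_+$ in (4) is the largest eigenvalue of $H$ over $\mathbb T^d$.

### 2.2 Natural gradients

A natural gradient is the orthogonal projection of a function-space gradient onto the tangent space of the model (Liu et al., 2024, Section 3.1). We study the limit in which this projection is the identity.

The $L^2(\rho_0)$ gradient of $\mathscr E$ in $T$ is $T-\mathrm{id}+\nabla\varphi\circ T$. For regular $T$, the gradient in $\varphi$ for the metric $\int|\nabla\varphi|^2\pi$ is the mean-zero solution $\chi$ of

$$-\nabla\cdot(\pi\nabla\chi)=\rho-\rho_1. \tag{5}$$

Put $w=\nabla\chi$. Fix $\tau_u,\tau_\varphi>0$ and $\omega\ge0$. The method ascends in $\varphi$, extrapolates to $\varphi^{n+1}+\omega(\varphi^{n+1}-\varphi^n)$, and descends in $T$. With $\kappa=(1+\omega)\tau_u\tau_\varphi$, this gives

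$$\begin{aligned}\varphi^{n+1}&=\varphi^n+\tau_\varphi\chi^n,\\ T^{n+1}&=T^n-\tau_u\,(T^n-\mathrm{id}+\nabla\varphi^n\circ T^n)-\kappa\,w^n\circ T^n.\end{aligned} \tag{6}$$

Let $\mathcal R_N$ be the set of initial states for which $T^0,\dots,T^N$ are regular, and let $\mathcal R_\infty=\bigcap_N\mathcal R_N$. By elliptic regularity, $\mathcal R_N$ is open, and the iterates up to step $N+1$ depend continuously on $z\in\mathcal R_N$.

For two states, the second marked with a hat, subtracting the equations (5) gives

$$-\nabla\cdot\big(\hat\pi\nabla(\hat\chi-\chi)\big)=(\hat\rho-\rho)+\vartheta\,\nabla\cdot\big((\hat\rho-\rho)\,w\big). \tag{7}$$

The last term causes all the instabilities below. At $z_*$ we have $w=0$ and $\pi=\rho_1$, so the linearization of (6) there does not depend on $\vartheta$.

## 3. Stability analysis of the NPDG iteration and flow

### 3.1 The generated weight costs one derivative per step

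For a family indexed by $k\to\infty$, write $f_k=\mathcal O(k^{-j})$ if $\|f_k\|_{C^m}\le C_{m,\epsilon}\,k^{m-j+\epsilon}$ for all $m\ge0$ and $\epsilon>0$.

A *wave of order $j$* is the periodic extension of

$$k^{-j}\,b(x)\,P\big(k\zeta\cdot(x-x_0)\big).$$

Here $\zeta\in\mathbb R^d\setminus\{0\}$, the profile $P$ is smooth and $1$-periodic, and the amplitude $b$ is a smooth vector field supported in $|x-x_0|<\frac12$. We omit the argument of $P$ when it is clear. Given a regular $T$, set

$$\xi=(DT)^{-\top}\zeta,\qquad \beta=\Big(\frac{\vartheta\rho}{\pi}\circ T\Big)\frac{(w\circ T)\cdot\xi}{|\xi|^2}.$$

**Lemma 1.** *Let $T$ be regular, let $j\ge2$, and suppose that*
$$\hat T=T+k^{-j}bP+\mathcal O(k^{-j-1}),\qquad \nabla\hat\varphi=\nabla\varphi+\mathcal O(k^{-j}).$$
*Then $\hat T$ is regular for large $k$, and*
$$\hat\rho\circ\hat T=(\rho\circ T)\big(1-k^{1-j}(b\cdot\xi)P'\big)+\mathcal O(k^{-j}). \tag{8}$$
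*After one step of (6), marked by $+$, we have*
$$\hat T^+=T^+-k^{1-j}\kappa\beta\,(b\cdot\xi)\,\xi\,P'+\mathcal O(k^{-j}),\qquad \nabla\hat\varphi^+=\nabla\varphi^++\mathcal O(k^{1-j}).$$
*For a finite sum of waves of order $j$, the leading corrections add.*

The proof is in Appendix A.

### 3.2 Instability for all step sizes

**Theorem 2 (Instability of the iteration).** *Let $d\ge1$, $\tau_u,\tau_\varphi>0$ and $\omega\ge0$.*

*(a) If $0<\vartheta\le1$, then $\mathcal R_\infty$ is nowhere dense. More precisely, every neighborhood of a point of $\mathcal R_\infty$ contains a nonempty open set of states for which, at some step $N$, the maps $T^0,\dots,T^{N-1}$ are regular and $\det DT^N$ changes sign.*

*(b) Let $\vartheta=1$. Let $z\in\mathcal R_\infty$ be any state for which $T^n\to T_*$ in $C^1$, for instance $z=z_*$. For every neighborhood $\mathcal U$ of $z$ and every $M$, there are $N$ and $\hat z\in\mathcal U\cap\mathcal R_N$ such that*
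$$\|\hat T^{N+1}-T_*\|_{L^2(\rho_0)}>M,\qquad \|\nabla\hat\varphi^{N+1}-\nabla\varphi_*\|_{L^2(\rho_1)}>M.$$

In (b), every step taken is well defined and smooth. The waves tear the generated density into small cells separated by almost empty walls. Equation (5) must carry a fixed flux across these walls, which makes the next natural gradient very large.

The instability is inherited by finite models. Let $V_K$ be the real trigonometric polynomials of degree at most $K$. Take $T_\theta\in\mathrm{id}+V_K^d$ and mean-zero $\varphi_\eta\in V_K$, with the coefficients as parameters.

**Corollary 3.** *Run NPDG on these models with the preconditioner (2) and exact integrals. For all $m$, $\epsilon>0$ and $M$, there are $N$ and $K_0$ with the following property. For every $K\ge K_0$, some initial model within $\epsilon$ of $z_*$ in $C^m$ satisfies $\|T^{N+1}-T_*\|_{L^2(\rho_0)}>M$.*

For elliptic equations, Liu et al. (2024) bound the error of their flow by the initial error plus an approximation error, with constants independent of the size of the basis. Corollary 3 excludes such a bound for the OT iteration. Theorem 2 and Corollary 3 are proved in Appendix B.

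### 3.3 Ill-posedness of the NPDG flow

Explicit time stepping also loses derivatives for well-posed transport equations. One might therefore hope that the problem disappears in continuous time. Let $\vartheta=1$ and $t=n\tau_u$, and send the step sizes to zero with $\tau_\varphi/\tau_u\to\sigma>0$ and $\omega\tau_\varphi\to\gamma\ge0$. The formal limit of (6) is the NPDG flow

$$\partial_t\varphi=\sigma\chi,\qquad \partial_tT=v\circ T,\qquad v=r-\gamma w,\qquad r=S-\mathrm{id}-\nabla\varphi. \tag{9}$$

By a *solution* on $[0,t_0]$ we mean one that is smooth in $(t,x)$, with $T_t$ regular for all $t$. Along a solution,

$$\partial_tr=-(DS\,v+\sigma w). \tag{10}$$

Formally, freezing coefficients and inserting a density perturbation $e^{\lambda t+ik\xi\cdot y}$ gives
$$\lambda(\lambda+ik\,r\cdot\xi)\approx-i\sigma k\,w\cdot\xi.$$
If $r\cdot\xi=0\ne w\cdot\xi$, the growth rate is of order $\sqrt k$. For the growth to last, we also need $\partial_tr\cdot\xi=0$. This motivates the first part of the next definition.

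**Definition 4.** A state $z\in\mathcal R_0$ is *resonant* if, at some point of $\mathbb T^d$,
$$r\ne0\qquad\text{and}\qquad w\notin\operatorname{span}\{r,\ DS\,v+\sigma w\}.$$
The flow is *Hölder well-posed at $z$* if there are $t_0,\delta,C>0$, $m\in\mathbb N$ and $\alpha>\frac12$ with the following property. To each $\hat z\in\mathcal R_0$ with $\|\hat z-z\|_{C^m}<\delta$, including $z$ itself, one can assign a solution $\hat z_t$ on $[0,t_0]$ starting at $\hat z$, so that
$$\sup_{t\le t_0}\|\hat z_t-z_t\|_{C^1}\le C\|\hat z-z\|_{C^m}^\alpha.$$

This notion requires no uniqueness and permits any finite loss of derivatives.

**Theorem 5 (Ill-posedness of the flow).** *Let $\sigma>0$ and $\gamma\ge0$.*

*(a) The flow (9) is not Hölder well-posed at any resonant state.*

*(b) If $d\ge3$, the resonant states contain an open dense subset of $\mathcal R_0$. If $d=2$, every neighborhood of $z_*$ contains a resonant state.*

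The proof is in Appendix C.

## 4. Algorithm

The remedy is to take $\vartheta=0$. Each NPDG iteration draws $X_i\sim\rho_0$ and $Y_i\sim\rho_1$ for the loss. One evaluates (2) at the points $Y_i$ in place of the points $T_\theta(X_i)$. All other steps, and the cost of a matrix-vector product, are unchanged.

**Theorem 6 (Convergence with the target weight).** *Let $\vartheta=0$ and assume (4). There are $m\in\mathbb N$, $\epsilon,C>0$ and $q<1$ such that every state with $\|z-z_*\|_{C^m}<\epsilon$ belongs to $\mathcal R_\infty$ and satisfies*
$$\|T^n-T_*\|_{C^1}+\|\nabla\varphi^n-\nabla\varphi_*\|_{C^1}\le Cq^n\|z-z_*\|_{C^m}\qquad(n\ge0).$$

The proof is in Appendix D. It shows that, under (4), the common linearization of all the schemes has spectral radius less than one in $L^2$. By Theorem 2(a), $\vartheta=0$ is nevertheless the only weight in (3) for which $C^\infty$-small perturbations of $z_*$ stay small in $C^1$.

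**Remark 7 (Step sizes).** Condition (4) depends on the problem only through $h_+$. The values $\tau_u=0.05$, $\tau_\varphi=0.095$, $\omega=1$ used by Liu et al. satisfy it whenever $h_+\le39$. If $\rho_0=\rho_1$ and (4) fails, the linearization has an eigenvalue $\le-1$, as one sees by taking $h=p=1$ in (20). Without the term $2h_+$, (4) is the bound of Banert et al. (2023) for the convex Chambolle–Pock method.

## 5. Discussions

An expansion at the saddle point determines a natural gradient metric only at that point. For optimal transport, the way the metric is extended to nearby states decides whether the method is stable.

Our results do not contradict the experiments of Liu et al. A network of moderate size and an early-stopped linear solver can both suppress the high frequencies we use. The results show that a stability guarantee for (2) would have to rely on some such regularization.

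The analysis is restricted to smooth periodic densities and exact integrals, and we report no experiments. Theorem 2 does not describe what happens after the map folds or the large step occurs. Theorem 5 leaves open the case $d=1$ and Hölder exponents $\alpha\le\frac12$. Theorem 6 is local.

## Appendix A. Proof of Lemma 1

Orders in the notation $\mathcal O$ add under products, and a derivative costs one power of $k$. By the chain rule, right composition with maps whose derivative is $\mathcal O(1)$ preserves each class. The fundamental theorem of calculus then gives, for a fixed smooth map $G$,

$$Df_k=\mathcal O(1),\quad G_k=G+\mathcal O(k^{-j})\quad\Longrightarrow\quad f_k\circ G_k=f_k\circ G+\mathcal O(k^{-j}). \tag{11}$$

Since $j\ge2$, a product of two terms $\mathcal O(k^{1-j})$ is $\mathcal O(k^{-j})$. Interactions between waves thus fall into the remainders, and we write the proof for one wave.

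*The density.* We have $D\hat T=DT+k^{1-j}P'\,b\zeta^\top+\mathcal O(k^{-j})$. So $\hat T$ is regular for large $k$, and expanding $\hat\rho\circ\hat T=\rho_0/\det D\hat T$ gives (8).

Differentiating $D\hat S=(D\hat T)^{-1}\circ\hat S$ repeatedly gives $D\hat S=\mathcal O(1)$. The identity $\hat S=S\circ(\mathrm{id}-(\hat T-T)\circ\hat S)$ then gives $\hat S=S+\mathcal O(k^{-j})$. Put
$$\ell=\zeta\cdot(S-x_0),\qquad g=-\rho\,\big((b\cdot\xi)\circ S\big),$$
so that $\nabla\ell=\xi\circ S$. By (8) and (11),
$$\hat\rho-\rho=k^{1-j}gP'(k\ell)+\mathcal O(k^{-j}).$$

*The elliptic equation.* Let $c=(\beta\,b\cdot\xi)\circ S$ and $\psi=\hat\chi-\chi-k^{-j}cP(k\ell)$. By the definition of $\beta$, the field $V=\pi c\nabla\ell+\vartheta gw$ is orthogonal to $\nabla\ell$. Hence $\nabla\cdot(VP'(k\ell))=(\nabla\cdot V)P'(k\ell)$, and (7) gives
$$-\nabla\cdot(\hat\pi\nabla\psi)=k^{1-j}(g+\nabla\cdot V)P'(k\ell)+\mathcal O(k^{-j})+\nabla\cdot\mathcal O(k^{-j}).$$
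With $E=(g+\nabla\cdot V)\nabla\ell/|\nabla\ell|^2$, the first term on the right equals
$$\nabla\cdot\big(k^{-j}EP(k\ell)\big)-k^{-j}(\nabla\cdot E)P(k\ell).$$
Therefore
$$-\nabla\cdot(\pi\nabla\psi)=f+\nabla\cdot\big(F+(\hat\pi-\pi)\nabla\psi\big),\qquad f,F=\mathcal O(k^{-j}).$$

Fix $m$ and $0<\epsilon<\frac14$, and use the norm $\|f\|=\sum_{i\le m}k^{-i}\|f\|_{C^{i,\epsilon}}$. The Leibniz rule and the Schauder estimates for the fixed weight $\pi$ give, uniformly in $k$,
$$\|\nabla\psi\|\le C\big(\|f\|+\|F\|+\|\hat\pi-\pi\|\,\|\nabla\psi\|\big).$$
Here $\|f\|+\|F\|\le Ck^{-j+2\epsilon}$ and $\|\hat\pi-\pi\|\le Ck^{-1+2\epsilon}$. Absorbing the last term shows that $\nabla\psi=\mathcal O(k^{-j})$.

*The update.* We have shown that $\hat w=w+k^{1-j}c\,\nabla\ell\,P'(k\ell)+\mathcal O(k^{-j})$. By (11),
$$\hat w\circ\hat T=w\circ T+k^{1-j}\beta(b\cdot\xi)\xi P'+\mathcal O(k^{-j}).$$
The other terms in the update of $T$ change by $\mathcal O(k^{-j})$. The claim for $\nabla\hat\varphi^+$ follows from the formula for $\hat w$. ∎

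## Appendix B. Proofs of Theorem 2 and Corollary 3

### B.1 A nondegeneracy lemma

Assume $\vartheta>0$ and let $z\in\mathcal R_N$. Add to $T^0$ a wave of order $j\ge N+1$ with amplitude $b^0$. This perturbation tends to zero in $C^{j-1}$. Applying Lemma 1 $N$ times shows that $\hat T^0,\dots,\hat T^{N-1}$ are regular for large $k$, and that for $n\le N$

$$\hat T^n=T^n+k^{n-j}b^nP^{(n)}+\mathcal O(k^{n-j-1}),\qquad b^{n+1}=-\kappa\beta^n(b^n\cdot\xi^n)\,\xi^n. \tag{12}$$

Call $(x_0,\zeta)$ *active up to $n$* if $\beta^i\,(\xi^i\cdot\xi^{i+1})\ne0$ at $x_0$ for all $i<n$. This condition is open in $(z,x_0,\zeta)$. If it holds and $b^0(x_0)=\xi^0(x_0)$, then $b^n\cdot\xi^n\ne0$ at $x_0$.

**Lemma 8.** *For a dense set of $z\in\mathcal R_N$, there is a pair $(x_0,\zeta)$ that is active up to $N$ and satisfies $(\rho^N-\rho_1)(T^Nx_0)\ne0$.*

*Proof.* Fix $m$. We perturb $z$ finitely many times by waves of order $j=N+m+3$ with $b^0(x_0)=\xi^0(x_0)$. For large $k$, such a wave is small in $C^m$. By Lemma 1 it keeps $z$ in $\mathcal R_N$ and preserves the nonvanishing conditions already obtained.

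Suppose that $(x_0,\zeta)$ is active up to $n\le N$. This is vacuous for $n=0$. Take a profile with $P^{(n+1)}(0)\ne0$. By (8) and (12), the wave changes $(\rho^n-\rho_1)(T^nx_0)$ by $(c+o(1))k^{n+1-j}$ with $c\ne0$. We may thus assume that this number is nonzero. If $n=N$, we are done.

If $n<N$, equation (5) shows that $w^n$ does not vanish identically in any neighborhood of $T^nx_0$. Move $x_0$ slightly so that $w^n(T^nx_0)\ne0$. Then move $\zeta$ slightly so that $\beta^n(x_0)\ne0$.

Let $J=DT^{n+1}(DT^n)^{-1}$ at $x_0$. By (12), a second wave changes $\operatorname{tr}J$ by
$$k^{n+2-j}\big(P^{(n+2)}(0)\,b^{n+1}\cdot\xi^n+o(1)\big),$$
and $b^{n+1}\cdot\xi^n\ne0$ at $x_0$. So we may assume that $\operatorname{tr}J\ne0$. Then $\xi^n\cdot\xi^{n+1}=\xi^{n+1}\cdot J\xi^{n+1}$ is a nonzero quadratic form in $\zeta$. After another small change of $\zeta$, the pair is active up to $n+1$. ∎

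### B.2 Proof of Theorem 2(a)

A neighborhood of $z\in\mathcal R_\infty$ contains a $C^m$ ball around $z$ for some $m\ge1$. Take $N=m$, and replace $z$ by a state in this ball given by Lemma 8. Add a wave of order $N+1$ with $b^0(x_0)=\xi^0(x_0)$. For large $k$ the new state is still in the ball. By (12),
$$\det D\hat T^N(x_0)\longrightarrow\det DT^N(x_0)\,\big(1+(b^N\cdot\xi^N)(x_0)\,P^{(N+1)}(0)\big).$$
Choose $P$ so that the limit is negative. Since $\int\det D\hat T^N=1$, the determinant changes sign. This is an open condition on the initial state. ∎

### B.3 Proof of Theorem 2(b)

Let $\mathcal U$ contain a $C^m$ ball around $z$, with $m\ge1$. Since $T^n\to T_*$ in $C^1$, we can choose $N\ge m$ so that, with $A=DT^{N-1}$, the symmetric part of $A^\top DT^N$ is everywhere greater than $3\lambda I$ for some $\lambda>0$. Replace $z$ by a nearby state from Lemma 8 for which this still holds.

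*Choice of the waves.* By openness, there is a basis $\zeta_1,\dots,\zeta_d$ with each $(x_0,\zeta_i)$ active up to $N$. Let $Z$ be the matrix with rows $\zeta_i^\top$, and fix $\epsilon>0$ with $\epsilon\|Z\|^2\le\lambda$.

Take a small ball $B$ around $x_0$ on which the activity conditions persist and $(\rho^N-\rho_1)\circ T^N$ does not vanish. Let $a\in C_c^\infty(B)$ satisfy $0\le a\le1$, with $a=1$ on a smaller ball $B'$. By (12), we can choose $b_i^0$, a scalar function times $\xi_i^0$, so that
$$b_i^N=a\,\xi_i^{N-1}=aA^{-\top}\zeta_i.$$

Given $\delta\in(0,1)$, let $q\ge0$ be smooth and $1$-periodic, with mean one, and supported in $[0,\delta]+\mathbb Z$. Let $P$ be periodic with $P^{(N+1)}=\epsilon(q-1)$. Add the $d$ corresponding waves of order $N+1$ to $T^0$. Below, $k$ is large depending on $\delta$, and the constants $C,c>0$ are independent of $k$ and $\delta$.

*The map at step $N$.* Put $Q(x)=\operatorname{diag}\big(q(k\zeta_i\cdot(x-x_0))\big)_{i\le d}$. By (12), uniformly as $k\to\infty$,
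$$A^\top D\hat T^N=A^\top DT^N+\epsilon a\,Z^\top(Q-I)Z+o(1). \tag{13}$$
Since $Q\ge0$, the symmetric part of this matrix is at least $\lambda I$. Hence $\hat T^N$ is regular and $\|(D\hat T^N)^{-1}\|\le C$. In particular, $\hat\rho^N\le C$. Multiplying (13) on the right by $(D\hat T^N)^{-1}$ also gives
$$\|QZ(D\hat T^N)^{-1}\|\le C\quad\text{on }B'. \tag{14}$$

*A test function of small energy.* Define
$$X(x)=x+(\epsilon k)^{-1}Z^{-1}\big(P^{(N)}(k\zeta_i\cdot(x-x_0))\big)_{i\le d}.$$
Then $X\to\mathrm{id}$ uniformly and $DX=Z^{-1}QZ$. Fix a nonzero $h\ge0$ in $C_c^\infty(B')$. For large $k$, the function $h\circ X$ is supported in $B'$. Extend it periodically and let $g=h\circ X\circ\hat S^N$. By (14),
$$\int|\nabla g|^2\hat\rho^N=\int\big|\nabla h(X)^\top Z^{-1}QZ(D\hat T^N)^{-1}\big|^2\rho_0\le C\,|\{x\in B':Q(x)\ne0\}|\le C\delta.$$
On the other hand, $\hat T^N\to T^N$ uniformly, and hence $\hat S^N\to S^N$ uniformly. Therefore
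$$\int g\,(\hat\rho^N-\rho_1)=\int(h\circ X)\rho_0-\int g\rho_1\longrightarrow\int(h\circ S^N)(\rho^N-\rho_1).$$
The limit is nonzero and independent of $\delta$. Testing (5) with $g$ and applying the Cauchy–Schwarz inequality gives
$$\|\hat w^N\circ\hat T^N\|_{L^2(\rho_0)}=\|\hat w^N\|_{L^2(\hat\rho^N)}\ge c\,\delta^{-1/2}.$$
Since $\hat\rho^N\le C$, we also have $\|\hat w^N\|_{L^2(\rho_1)}\ge c\,\delta^{-1/2}$. The remaining terms in (6) involve only $\hat T^N-\mathrm{id}$ and $\nabla\hat\varphi^N$, which are bounded by $C$. Both errors are therefore at least $c\,\delta^{-1/2}-C$, and we take $\delta$ small. ∎

### B.4 Proof of Corollary 3

For these linear models, NPDG is (6) with two changes. Equation (5) is replaced by its Galerkin approximation in $V_K$, and the increment of $T$ is projected onto $V_K^d$ in $L^2(\rho_0)$.

Take $\hat z$ and $N$ from Theorem 2(b), with $\|\hat z-z_*\|_{C^m}<\epsilon$. Start the model from the Fourier truncation of $\hat z$. Call a family *negligible* if each of its $C^l$ norms decays faster than every power of $K$. We claim that the difference between the model iterates and the iterates of $\hat z$ is negligible for $n\le N+1$.

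This holds for $n=0$. Suppose it holds for some $n\le N$. Then the model map is regular for large $K$, and its density differs negligibly from $\hat\rho^n$. By Céa's lemma and the energy estimate for (7), the Galerkin solution differs from the Fourier truncation of $\hat\chi^n$ by $O(K^{-\infty})$ in $H^1$. Both lie in $V_K$, so Bernstein's inequalities make the difference negligible. The same argument applies to the $L^2(\rho_0)$ projection. This proves the claim, and the corollary follows. ∎

## Appendix C. Proof of Theorem 5

### C.1 Rapidly decaying solutions of the adjoint equation

Fix a solution on $[0,t_0]$ with resonant initial state. Put
$$D_t=\partial_t+v\cdot\nabla,\qquad B=I+\nabla^2\varphi+\gamma\nabla^2\chi.$$
The matrix $B$ is symmetric, and $Dv=DS-B$. For a vector field $p$ and a function $h$, define

$$\begin{gathered}f=-\sigma^{-1}\nabla\cdot\big(\rho(\nabla h+\gamma p)\big),\\ R_1=D_tp-Bp+\nabla(h-w\cdot\nabla h),\qquad R_2=\partial_tf+\nabla\cdot(\rho p).\end{gathered} \tag{15}$$

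**Lemma 9.** *Fix $J$ and $m$. For small $\epsilon>0$ there are real smooth $p,h$ such that, uniformly on $[0,t_0]$,*
$$|R_1|+|R_2|\le C\epsilon^J,\qquad \|p\|_{C^1}+\|h\|_{C^3}\le C\epsilon^{-12}.$$
*At the endpoints they satisfy*
$$|p(t_0)|+|f(t_0)|\le C\epsilon^J,\qquad \|f(0)\|_{L^2}^2\ge c\,\epsilon^d,\qquad \|f(0)\|_{C^m}\le C\epsilon^{-6-4m}.$$

*Proof.* We seek $p=\nabla a+b$ and $h=e-\gamma a$. Using $D_t\nabla a=\nabla D_ta-Dv^\top\nabla a$, we find $R_1=\nabla E_1+E_2$ and $\sigma R_2=E_3$, where
$$\begin{aligned}E_1&=(\partial_t+r\cdot\nabla)a-\gamma a+e-w\cdot\nabla e,\\ E_2&=D_tb-Bb-DS^\top\nabla a,\\ E_3&=-\partial_t\nabla\cdot\big(\rho(\nabla e+\gamma b)\big)+\sigma\nabla\cdot\big(\rho(\nabla a+b)\big).\end{aligned}$$

*The phase.* By resonance and (10), there are $y_0$ and $\xi$ such that, at $(0,y_0)$,
$$r\ne0,\qquad r\cdot\xi=\partial_tr\cdot\xi=0,\qquad w\cdot\xi\ne0.$$
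Straightening the vector field $r(0,\cdot)$ gives a real smooth function $\ell$ near $y_0$ with $r(0,\cdot)\cdot\nabla\ell\equiv0$ and $\nabla\ell(y_0)=\xi$. Thus
$$r\cdot\nabla\ell=t\,G(t,y),\qquad G\text{ smooth},\qquad G(0,y_0)=0. \tag{16}$$

*Rescaling.* Put $t=\epsilon^2s$ and $y=y_0+\epsilon\bar y$. Let $\iota=0$ if $\gamma>0$, and $\iota=2$ if $\gamma=0$. Take
$$(a,e,b)=\exp(i\ell/\epsilon^4)\,\big(\mathsf a,\ \epsilon^2\mathsf e,\ \epsilon^{-\iota}\mathsf b\big)(s,\bar y).$$
On the profile $\mathsf W=(\mathsf a,\mathsf e,\mathsf b)$, the derivative $\partial_t$ acts as $\epsilon^{-2}\partial_s$, and $\nabla$ acts as $\epsilon^{-4}(i\nabla\ell+\epsilon^3\nabla_{\bar y})$. By (16), $\epsilon^2(\partial_t+r\cdot\nabla)$ acts as
$$\partial_s+\epsilon\,r\cdot\nabla_{\bar y}+is\,G(\epsilon^2s,y_0+\epsilon\bar y).$$
Consequently,
$$(\epsilon^2E_1,\ \epsilon^8E_3,\ \epsilon^4E_2)=\exp(i\ell/\epsilon^4)\,\mathcal L_\epsilon\mathsf W,$$
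where the differential operator $\mathcal L_\epsilon$ has coefficients that are smooth up to $\epsilon=0$.

Taylor's formula gives $\mathcal L_\epsilon\sim\sum_{n\ge0}\epsilon^n\mathcal L_n$, where each $\mathcal L_n$ has coefficients polynomial in $(s,\bar y)$. On $|\bar y|\le1$ and $0\le s\le t_0/\epsilon^2$, the coefficients of the remainder of order $n$, and their $\bar y$-derivatives, are bounded by $\epsilon^n$ times a polynomial in $s$.

With coefficients evaluated at $(0,y_0)$, the three components of $\mathcal L_0\mathsf W$ are
$$\partial_s\mathsf a-i(w\cdot\xi)\mathsf e,\qquad \rho|\xi|^2(\partial_s\mathsf e-\sigma\mathsf a),\qquad \begin{cases}-i\gamma(w\cdot\xi)\mathsf b-i\,\mathsf a\,DS^\top\xi,&\gamma>0,\\ \partial_s\mathsf b-i\,\mathsf a\,DS^\top\xi,&\gamma=0.\end{cases}$$

*Solving to all orders.* Let $\lambda$ satisfy $\lambda^2=i\sigma\,w\cdot\xi$ and $\operatorname{Re}\lambda>0$. Let $\mathcal P$ consist of the profiles equal to $e^{-\lambda s}$ times a polynomial in $s$ with coefficients in $C_c^\infty(|\bar y|<1)$. Every $\mathcal L_n$ preserves $\mathcal P$.

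The operator $\mathcal L_0$ maps $\mathcal P$ onto $\mathcal P$. Indeed, a linear ODE system with constant coefficients and forcing of this form has a solution of this form. For $\gamma>0$, the third equation is algebraic in $\mathsf b$ with a nonzero coefficient.

The kernel of $\mathcal L_0$ contains an element $\mathsf W_0\in\mathcal P$ with $\mathsf a=e^{-\lambda s}\mathsf a_0(\bar y)$ and $\mathsf e=-\sigma\mathsf a/\lambda$, where $\mathsf a_0$ is a nonzero bump function. Solve successively
$$\mathcal L_0\mathsf W_n=-\sum_{l=1}^n\mathcal L_l\mathsf W_{n-l},$$
and take $\mathsf W=\sum_{n\le J+12}\epsilon^n\mathsf W_n$. The factor $e^{-\lambda s}$ absorbs all polynomials in $s$. Hence $\mathcal L_\epsilon\mathsf W$ and its $\bar y$-derivatives are $O(\epsilon^{J+13})$, which gives the bounds on $R_1$ and $R_2$.

At $t=t_0$, all profiles are exponentially small in $\epsilon^{-2}$. Each $y$-derivative costs at most $\epsilon^{-4}$, which gives the other upper bounds. Finally,
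$$|f(0,y)|=\epsilon^{-6}\big(c_0|\mathsf a_0(\bar y)|+O(\epsilon)\big),\qquad c_0>0,$$
which gives the lower bound. The expressions (15) are linear with real coefficients, so the real or the imaginary part of $(p,h)$ has all the required properties. ∎

### C.2 Proof of Theorem 5(a)

Suppose that the flow is Hölder well-posed at a resonant state $z$. Let $z_t$ and $\hat z_t$ be assigned solutions, and let $\mathcal D=\sup_t\|\hat z_t-z_t\|_{C^1}$. We only use data for which $\mathcal D$ is small. Put
$$u=(\hat T-T)\circ S,\qquad \Theta=\mathrm{id}+u,\qquad \phi=\hat\varphi-\varphi,\qquad \psi=\hat\chi-\chi.$$
Then $\hat\rho=\Theta_\sharp\rho$ and $|\hat\rho-\rho|\le C\mathcal D$. Testing (7) with $\psi$ gives $\|\nabla\psi\|_{L^2}\le C\mathcal D$.

Take $p,h,f$ from Lemma 9. Testing (7) with $h$ gives
$$\int\hat\rho\,\nabla\psi\cdot\nabla h=\int(\hat\rho-\rho)(h-w\cdot\nabla h).$$
We replace $\hat\rho$ by $\rho$ on the left. On the right we use $\hat\rho=\Theta_\sharp\rho$ and Taylor's formula. This yields
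$$\int\rho\,\nabla\psi\cdot\nabla h=\int\rho\,u\cdot\nabla(h-w\cdot\nabla h)+O(\epsilon^{-12}\mathcal D^2). \tag{17}$$

Subtracting the equations (9) gives $\partial_t\phi=\sigma\psi$ and
$$D_tu=-Bu-(\nabla\phi+\gamma\nabla\psi)\circ\Theta+O(|u|^2).$$
Multiply by $\rho p$, integrate, and change variables by $\Theta$ in the composed term. Since $|\hat\rho\,(p\circ\Theta^{-1})-\rho p|\le C\|p\|_{C^1}\mathcal D$, we obtain
$$\int\rho\,p\cdot D_tu=-\int\rho\,p\cdot(Bu+\nabla\phi+\gamma\nabla\psi)+O(\epsilon^{-12}\mathcal D^2). \tag{18}$$

Now let $\mathcal I(t)=\int\rho\,u\cdot p+\int\phi f$. We have $\partial_t\rho+\nabla\cdot(\rho v)=0$ and $\sigma\int\psi f=\int\rho\nabla\psi\cdot(\nabla h+\gamma p)$. Together with (17) and (18), these give
$$\mathcal I'=\int\rho\,u\cdot R_1+\int\phi R_2+O(\epsilon^{-12}\mathcal D^2).$$
Integrating over $[0,t_0]$ and using Lemma 9, we find
$$|\mathcal I(0)|\le C\epsilon^J\mathcal D+C\epsilon^{-12}\mathcal D^2. \tag{19}$$

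Fix $N>6+4m$ so large that $2\alpha(N-6-4m)-12>N+d$. This is possible because $\alpha>\frac12$. Take $J=N+d+1$ and the initial state $\hat z=(T,\varphi+\epsilon^Nf(0))$. It is a state, since $f$ is a divergence and so has mean zero.

Then $\mathcal I(0)\ge c\,\epsilon^{N+d}$, while well-posedness gives $\mathcal D\le C\epsilon^{\alpha(N-6-4m)}$. This contradicts (19) as $\epsilon\to0$. ∎

### C.3 Proof of Theorem 5(b)

Let $d\ge2$ and $z\in\mathcal R_0$. By Lemma 8 with $N=0$, a small perturbation gives $\rho\not\equiv\rho_1$. Then $w(y_0)\ne0$ at some point $y_0$. All quantities below are evaluated at $y_0$, and $A=DS(y_0)$. Two further perturbations leave $w$ unchanged.

First, we can move $r$ to any nearby vector by changing $\varphi$.

Second, we can replace $A$ by $e^{sK}A$ for any traceless matrix $K$ and small $s$. To do so, let $x_0=S(y_0)$. Take a divergence-free field supported near $x_0$ that equals $\rho_0(x_0)K(x-x_0)$ on a smaller neighborhood, obtained by cutting off an antisymmetric potential. Divide it by $\rho_0$. The flow $\Psi_s$ of the resulting field preserves $\rho_0$ and fixes $x_0$. Replacing $S$ by $\Psi_s\circ S$ leaves $\rho$ unchanged and has the stated effect on $A$.

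*The case $d\ge3$.* The states for which $r$, $DS\,v$ and $w$ are linearly independent at some point are resonant and form an open set. To prove density, fix $r_1$ independent of $w$. After a small rotation of $A$, we have $Ar_1\notin\operatorname{span}\{r_1,w\}$. The polynomial map
$$r\mapsto r\wedge A(r-\gamma w)\wedge w$$
then has a nonzero quadratic part. It is therefore nonzero for some $r$ arbitrarily close to the given one.

*The case $d=2$.* Start from $z_*$, so that $r$, $w$ and $A-H$ are as small as we wish. After a small rotation of $A$, the vectors $w$ and $Aw$ are independent. Fix $\mu>h_++1$ with $\gamma\mu\ne\sigma$, and move $r$ to the small vector
$$r=(A-\mu I)^{-1}(\gamma A-\sigma I)w.$$
Then $Av+\sigma w=\mu r$. If $r=cw$, the independence of $w$ and $Aw$ forces $c=\gamma$ and $\sigma=\gamma\mu$, which we excluded. So $r$ and $w$ are independent, and the state is resonant. ∎

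## Appendix D. Proof of Theorem 6

Write $T=(\mathrm{id}+u)\circ T_*$, $g=\nabla(\varphi-\varphi_*)$ and $U=(u,g)$. Let $S_*=T_*^{-1}$. One step of (6) is
$$\mathcal F(U)=\Big(u-\tau_u\big[S_*\circ(\mathrm{id}+u)-S_*\big]-(\tau_ug+\kappa w)\circ(\mathrm{id}+u),\ \ g+\tau_\varphi w\Big).$$
Let $\Pi$ be the orthogonal projection of $L^2(\rho_1;\mathbb R^d)$ onto gradients of periodic functions. On $L^2(\rho_1;\mathbb R^d)\times\operatorname{Ran}\Pi$, define
$$LU=\big(u-\tau_uHu-\tau_ug-\kappa\Pi u,\ \ g+\tau_\varphi\Pi u\big).$$

**Step 1: $L$ has spectral radius less than one.** A spectral value $\lambda$ of maximal modulus lies on the boundary of the spectrum. So there are complex unit vectors $U_i=(u_i,g_i)$ with $(L-\lambda)U_i\to0$.

If $\lambda=1$, then $\Pi u_i\to0$ and $Hu_i+g_i\to0$. Since $\langle g_i,u_i\rangle=\langle g_i,\Pi u_i\rangle\to0$, positivity of $H$ gives $u_i\to0$. Then $g_i\to0$ as well, a contradiction.

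Hence $\lambda\ne1$ and $g_i=\tau_\varphi\Pi u_i/(\lambda-1)+o(1)$. In particular, $\|u_i\|$ stays away from zero. Pair the first component of $(L-\lambda)U_i$ with $u_i/\|u_i\|^2$ and pass to a subsequence. This gives
$$(\lambda-1)^2+(\tau_uh+\kappa p)(\lambda-1)+\tau_u\tau_\varphi p=0 \tag{20}$$
for some $h\in(0,h_+]$ and $p\in[0,1]$.

If $p=0$, then $\lambda=1-\tau_uh\in(-1,1)$ by (4). If $p>0$, the monic real quadratic (20) is positive at $1$. Its value at $-1$ is $4-\tau_u(2h+(1+2\omega)\tau_\varphi p)>0$, and its constant term is $1-\tau_uh-\omega\tau_u\tau_\varphi p<1$. Both roots therefore lie in the open unit disc.

It follows that some norm $\|\cdot\|_\star$ equivalent to the $L^2$ norm satisfies $\|LU\|_\star\le q_0\|U\|_\star$ with $q_0<1$.

**Step 2: estimates in Hölder norms.** Let $\|f\|_s=\max_{|\nu|\le s}\|\partial^\nu f\|_{C^{0,1/2}}$. Constants $C_s$ may depend on the integer $s\ge1$, whereas $\Lambda_0$ and $\Lambda$ do not. We use three facts.

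(i) If $\|u\|_1$ is small, then
$$\|f\circ(\mathrm{id}+u)\|_s\le2\|f\|_s+C_s\big(\|f\|_s\|u\|_1+\|f\|_1\|u\|_s\big).$$
Indeed, apart from $(\partial^\nu f)\circ(\mathrm{id}+u)$, the chain rule produces terms $(D^lf)\circ(\mathrm{id}+u)\prod_iD^{m_i}u$. Each has at least one factor involving $u$, with $l,m_i\ge1$ and $(l-1)+\sum_i(m_i-1)\le s-1$. Interpolating each factor between $\|\cdot\|_1$ and $\|\cdot\|_s$ gives the bound.

(ii) If $R(y,\cdot)$ is smooth and vanishes to second order at $0$, then $\|R(\cdot,f)\|_l\le C_l\|f\|_0\|f\|_l$ for $l\ge0$ and $\|f\|_0\le1$. This is the standard Moser estimate.

(iii) We have $\|Hf\|_s+\|\Pi f\|_s\le\Lambda_0\|f\|_s+C_s\|f\|_{L^2}$. For $\Pi$, apply $\partial^\nu$ to $\nabla\cdot(\rho_1(\Pi f-f))=0$ and use the $C^{0,1/2}$ Schauder estimate. Terms in which a derivative falls on $\rho_1$ are bounded by $C_s\|f\|_{s-1}\le\|f\|_s+C_s'\|f\|_{L^2}$. For $H$, use the Leibniz rule in the same way.

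Let $\mathrm{id}+\bar u=(\mathrm{id}+u)^{-1}$, so that $\bar u=-u\circ(\mathrm{id}+\bar u)$. For small $\|u\|_1$ we have $\|\bar u\|_1\le C\|u\|_1$ and, pointwise, $|\bar u+u|\le C\|u\|_1|u|$. By (i), there is $\epsilon_s>0$ such that $\|\bar u\|_s\le3\|u\|_s$ whenever $\|u\|_1\le\epsilon_s$.

Since $\rho=\big(\rho_1\circ(\mathrm{id}+\bar u)\big)\det(I+D\bar u)$, the function $\rho-\rho_1-\nabla\cdot(\rho_1\bar u)$ vanishes to second order in $(\bar u,D\bar u)$. We apply (ii) with $l=s-1$ and the Schauder estimate for (5), whose weight is now the fixed function $\rho_1$. This gives
$$\|w+\Pi\bar u\|_s\le C_s\|u\|_1\|u\|_s.$$
In particular, $\|w\|_1\le C\|u\|_1$.

Apply (ii) also to $S_*\circ(\mathrm{id}+u)-S_*-Hu$, and then use (i) and (iii) in the formula for $\mathcal F$. After decreasing $\epsilon_s$, we obtain
$$\|\mathcal F(U)\|_s\le\Lambda\|U\|_s+C_s\|U\|_\star\qquad\text{if }\|U\|_1\le\epsilon_s, \tag{21}$$
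with $\Lambda\ge2$ independent of $s$.

**Step 3: contraction in $L^2$.** The Piola identity gives
$$\rho-\rho_1=\nabla\cdot\int_0^1\big(\rho_1\circ(\mathrm{id}+t\bar u)\big)\operatorname{adj}(I+tD\bar u)\,\bar u\,dt.$$
The integral differs pointwise from $-\rho_1u$ by at most $C\|u\|_1|u|$. Hence $\|w-\Pi u\|_{L^2}\le C\|u\|_1\|u\|_{L^2}$.

Also $|f\circ(\mathrm{id}+u)-f|\le C\|f\|_1|u|$, which we apply to $f=\tau_ug+\kappa w$. Therefore
$$\|\mathcal F(U)-LU\|_\star\le C\|U\|_1\|U\|_\star.$$
Fix $q_1\in(q_0,1)$. After decreasing $\epsilon_s$ again,
$$\|\mathcal F(U)\|_\star\le q_1\|U\|_\star\qquad\text{if }\|U\|_1\le\epsilon_s. \tag{22}$$

**Step 4: conclusion.** Choose $s>d+2$ so large that $q:=q_1^{1-a}\Lambda^a<1$, where $a=(d+2)/s$. Suppose that $\|U^i\|_1\le\epsilon_s$ for all $i<n$. By (21) and (22),
$$\|U^n\|_\star\le q_1^n\|U^0\|_\star,\qquad \|U^n\|_s\le C_s\Lambda^n\|U^0\|_s.$$
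Sobolev embedding and interpolation give
$$\|U^n\|_1\le C\|U^n\|_{H^{d+2}}\le C_s\|U^n\|_\star^{1-a}\|U^n\|_s^a\le C_s'\,q^n\|U^0\|_s.$$
If $\|U^0\|_s$ is small enough, the right side is at most $\epsilon_s$. By induction, the bound then holds for all $n$. In particular, all maps $T^n$ are regular, and the theorem follows with $m=s+2$. ∎
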